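# Characterization, Limit Laws and Universality for the Optimal Set Mappings of Nonconvex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider the minimization of a quadratic function with a fixed, possibly indefinite Hessian over the values of a polyhedral multifunction. Klatte proved that the optimal set mapping is upper Lipschitz continuous when the optimal value is upper semicontinuous, although this mapping need not be polyhedral. We determine which mappings occur. On a finite union of polyhedra, the linear images of optimal set mappings with nonempty values and upper semicontinuous optimal value are exactly the nonempty-valued multifunctions made of finitely many polyhedral pieces that are switched on by non-strict quadratic inequalities in the parameter. Each of them already arises from tilting a quadratic form on the nonnegative orthant.

This structure yields an explicit limit law for the global solution set when the parameter is estimated within a polyhedron on which the problem is solvable and the optimal value is upper semicontinuous. No uniqueness, convexity or nondegeneracy is needed, and Gromov–Wasserstein plans between finite metric spaces are covered. We also prove two universality results. For convex objectives, deciding upper Lipschitz continuity is complete for the universal theory of the reals. On a compact semialgebraic parameter set, the value functions of tilted quadratic minimax problems over boxes are exactly the Lipschitz semialgebraic functions.

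**Keywords** Polyhedral multifunction · Nonconvex quadratic program · Optimal set mapping · Lipschitz stability · Limit law · Gromov–Wasserstein plan · Universality

## 1 Introduction

Our subject is the family of global minimization problems

$$P(t):\quad f(x,t):=x^\mathsf{T}Cx+(Rt+p)^\mathsf{T}x\to\min_x\quad\text{subject to}\quad x\in F(t), \tag{1.1}$$

with parameter $t\in\mathbb R^m$. The symmetric matrix $C$, the matrix $R$ and the vector $p$ are fixed. The multifunction $F:\mathbb R^m\rightrightarrows\mathbb R^n$ is *polyhedral*, that is, its graph is a finite union of convex polyhedra. The *optimal value function* and the *optimal set mapping* are

$$\varphi(t):=\inf\{f(x,t)\mid x\in F(t)\},\qquad \Psi(t):=\{x\in F(t)\mid f(x,t)=\varphi(t)\}. \tag{1.2}$$

This is the model of (Klatte 2025), with the cost and constraint parameters merged into one vector. It includes indefinite quadratic programs, programs with linear complementarity constraints, and optimistic bilevel programs with quadratic objectives, linear constraints and a convex lower level.

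If $C$ is positive semidefinite and $\operatorname{gph}F$ is convex, then $\Psi$ is itself polyhedral, and its stability theory follows from this fact (Robinson 1981). In general this fails. The minimizer of $x_1x_2$ over $[-1,t_1]\times[t_2,1]$, where $t_1\ge0\ge t_2$, jumps along the hyperbola $t_1t_2=-1$ (Klatte 1985). Nevertheless, $\Psi$ is upper Lipschitz continuous with a uniform constant on every subset of its domain on which $\varphi$ is upper semicontinuous (Klatte 2025, Thm. 3.3). For subsequent work on upper Lipschitz moduli, see (Camacho 2026).

We ask which class of multifunctions takes the place of the polyhedral ones. Call $S:\mathbb R^m\rightrightarrows\mathbb R^k$ *quadratically switched* if

$$\operatorname{gph}S=\bigcup_{j=1}^{M}\{(t,y)\mid U^jy+V^jt\le q^j,\ \ g_l(t)\le0\ \ (l\in H_j)\}, \tag{1.3}$$

where the index sets $H_j$ are finite and the $g_l$ are polynomials of degree at most two. Note that the quadratic inequalities involve only the parameter. We say that a model (1.1) *realizes $S$ on $D$* if $D\subset\operatorname{dom}\Psi$ and there is a linear map $\Pi$ with $S(t)=\Pi\,\Psi(t)$ for all $t\in D$. Thus auxiliary variables are allowed. Our results are the following.

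1. *Characterization.* Let $\operatorname{dom}S$ be a finite union of polyhedra. Then $S$ is realized on its domain with an upper semicontinuous optimal value if and only if it is quadratically switched. In that case one can take $F\equiv\mathbb R^n_+$ (Theorem 3.1). Without semicontinuity, the same description holds cell by cell (Theorem 3.2).
2. *Limit laws.* Let $\bar t$ be estimated within a polyhedron $D\subset\operatorname{dom}\Psi$, for instance by a sample mean with finite variance, and let $\varphi$ be upper semicontinuous at $\bar t$ relative to $D$. The estimated solution set converges in law to a random subset of $\Psi(\bar t)$. One lexicographic problem gives both this subset and the fluctuations around it (Theorem 4.2). The Hessian and the constraint matrices are not perturbed here.
3. *Universality.* For positive semidefinite $C$, deciding whether $\Psi$ is upper Lipschitz continuous on its domain is $\forall\mathbb R$-complete (Theorem 5.1). If a quadratic function is first maximized and then minimized over boxes, no polyhedral structure remains. On a compact semialgebraic parameter set, any Lipschitz semialgebraic function occurs as the optimal value, and any nonempty-valued multifunction with compact semialgebraic graph occurs simultaneously as a linear image of the solution set (Theorem 5.2).

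Let us relate these statements to earlier work. Regions bounded by quadrics are familiar in multiparametric mixed-integer quadratic programming and hybrid control (Dua et al. 2002, Borrelli et al. 2005), and piecewise quadratic value functions of indefinite programs are studied in (Nouiehed et al. 2019). The necessity part of Theorem 3.1 refines such descriptions. The main point of the theorem is the converse. Inverse results are known for convex programs: continuous maps come from parametric convex programs (Baes et al. 2008), and continuous piecewise affine maps come from parametric linear or convex quadratic programs (Hempel et al. 2015). The sets representable by linear bilevel constraints are determined in (Basu et al. 2021).

Classical limit theory treats locally unique solutions (King and Rockafellar 1993) or convex problems (Dentcheva and Römisch 2000). Random linear programs with nonunique solutions are handled in (Klatt et al. 2022, Liu et al. 2023). For the nonconvex Gromov–Wasserstein problem, (Rioux et al. 2024) obtain limit laws for the optimal value. We are not aware of a corresponding result for the plans without uniqueness or nondegeneracy. The idea of selecting solutions by a first and then a second order auxiliary problem comes from directional perturbation analysis (Bonnans and Shapiro 2000, Chap. 4).

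The closest predecessor of Theorem 5.2 is (Bolte et al. 2024), where semialgebraic functions are represented as values of polynomial bilevel programs of unrestricted degree. On compact parameter sets, we show that degree two suffices for box-constrained optimistic programs, and we identify the exact class in the minimax case. The hardness of computing Lipschitz constants of strictly convex parametric quadratic programs is proved in (Li et al. 2026).

Section 2 collects terminology and known results. Section 3 contains the characterization, Section 4 the limit laws, and Section 5 the universality theorems.

## 2 Terminology and preliminaries

We use the Euclidean norm $\|\cdot\|$, its closed unit ball $B$, and the Hausdorff distance $\operatorname{haus}$. The vector of ones is $e$, and $a_+$ is the componentwise positive part of $a$. A *polyhedron* is always closed and convex, a *box* is a product of compact intervals, and a *quadratic function* is a polynomial of degree at most two. A set $K\subset\mathbb R^m\times\mathbb R^n$ is identified with the multifunction whose values are the fibers $K(t)=\{x\mid(t,x)\in K\}$.

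A multifunction $\Gamma$ is *upper Lipschitz continuous at $\bar t$ relative to $D$* with constant $L$ if

$$\Gamma(t)\subset\Gamma(\bar t)+L\|t-\bar t\|B\quad\text{for all }t\in D\text{ near }\bar t .$$

It is *lower semicontinuous at $\bar t$ relative to $D$* if $\operatorname{dist}(x,\Gamma(t))\to0$ for every $x\in\Gamma(\bar t)$ as $t\to\bar t$ in $D$. A property holds *on $D$* if it holds relative to $D$ at each point of $D$. Upper semicontinuity of a function is abbreviated by u.s.c. *Set convergence* means Painlevé–Kuratowski convergence. It is metrizable on the space of all closed subsets of $\mathbb R^n$, including the empty set (Molchanov 2005).

Finitely many affine functions define a *cell decomposition*. Its *cells* are the nonempty sets obtained by prescribing the sign ($-$, $0$ or $+$) of each function. Cells are convex and relatively open, and their closures are polyhedra. If a cell $\tau\ne\sigma$ meets $\operatorname{cl}\sigma$, then $\tau\subset\operatorname{cl}\sigma$ and $\dim\tau<\dim\sigma$. A union of cells is called *semilinear*. Linear images of semilinear sets are semilinear, and finitely many semilinear sets are unions of cells of one *compatible* decomposition.

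**Lemma 2.1.** (Walkup and Wets 1969) *For each polyhedron $K\subset\mathbb R^m\times\mathbb R^n$ there is $L\ge0$ with $\operatorname{haus}(K(t),K(t'))\le L\|t-t'\|$ for all $t,t'\in\operatorname{dom}K$.*

**Lemma 2.2.** (Frank and Wolfe 1956, Eaves 1971; see Klatte 2025, Lemmas 2.4 and 2.5) *Let $\operatorname{gph}F$ be a polyhedron. Then $\operatorname{dom}\Psi=\{t\mid\varphi(t)\in\mathbb R\}$, and $\varphi$ is continuous on this set. If $C$ is positive semidefinite, then $\operatorname{dom}\Psi$ is a polyhedron.*

The remaining lemmas are needed only in Section 5. For semialgebraic sets and the Tarski–Seidenberg theorem we refer to (Bochnak et al. 1998).

**Lemma 2.3.** (Bochnak et al. 1998, Thm. 2.7.2) *A closed semialgebraic set is a finite union of solution sets of finite systems of non-strict polynomial inequalities.*

Call a finite system of polynomial equations *clean* if its real solution set is compact and is, near each of its points, a smooth manifold whose tangent space is the kernel of the Jacobian of the system.

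**Lemma 2.4.** (Hironaka 1964) *Let $V$ be a nonempty compact irreducible real algebraic set. There are a clean system with solution set $W$ and a rational map $W\to V$, with denominators that do not vanish on $W$, whose image contains all points of $V$ outside an algebraic subset of smaller dimension.*

This is resolution of singularities, combined with the fact that real projective space embeds as a nonsingular affine algebraic set. See (Akbulut and King 1992) for the real setting.

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the truth of an existential sentence over the ordered field $\mathbb R$. The class $\forall\mathbb R$ consists of their complements.

**Lemma 2.5.** (Mnëv 1988, Shor 1991; see Matoušek 2014) *The following problem is $\exists\mathbb R$-complete. Given signs $\chi_{ijk}\in\{-1,1\}$ for $1\le i<j<k\le n$, decide whether there are $a,b\in\mathbb R^n$ with*

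$$\chi_{ijk}\,\big(a_i(b_j-b_k)+a_j(b_k-b_i)+a_k(b_i-b_j)\big)>0\quad\text{for all }i<j<k. \tag{2.1}$$

Condition (2.1) prescribes the orientation of every triple among the points $(a_i,b_i)$ of the plane.

## 3 Characterization of the optimal set mappings

From now on we use the following notation for the data.

**Assumption (A1).** $F(t)=\bigcup_{j=1}^NF_j(t)$, where $F_j(t)=\{x\mid A^jx+B^jt\le b^j\}$.

Four propositions precede the theorems. The first two describe a given model, and the last two construct models. The first is essentially known: the constancy argument is that of (Luo and Tseng 1992), and the reduction to Karush–Kuhn–Tucker (KKT) points is also the basis of (Klatte 1985).

**Proposition 3.1.** *There are finitely many polyhedra $K_i\subset\operatorname{gph}F$ and quadratic functions $\psi_i$ on $\mathbb R^m$ such that $\operatorname{gph}\Psi\subset\bigcup_iK_i$ and $f(x,t)=\psi_i(t)$ for $(t,x)\in K_i$. With $\Delta_i:=\operatorname{dom}K_i$, one therefore has for $t\in\operatorname{dom}\Psi$*

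$$\varphi(t)=\min\{\psi_i(t)\mid t\in\Delta_i\},\qquad \Psi(t)=\bigcup_{i\in I(t)}K_i(t), \tag{3.1}$$

*where $I(t):=\{i\mid t\in\Delta_i,\ \psi_i(t)=\varphi(t)\}$.*

*Proof.* Fix $j$ and a subset of the rows of $A^j$. Let $K$ be the set of $(t,x)\in\operatorname{gph}F_j$ such that these rows are active and $-\nabla_xf(x,t)$ is a nonnegative combination of them. This is a polyhedron. By the KKT theorem, the finitely many nonempty sets of this form cover $\operatorname{gph}\Psi$.

If $x,x'\in K(t)$, both gradients are orthogonal to $x'-x$. Hence

$$f(x',t)-f(x,t)=\tfrac12\big(\nabla_xf(x,t)+\nabla_xf(x',t)\big)^\mathsf{T}(x'-x)=0 .$$

It remains to verify the following.

(∗) If $f(\cdot,t)$ is constant on each fiber of a nonempty polyhedron $K$, then $f$ coincides on $K$ with a quadratic function of $t$.

Choose $(t_0,x_0)$ in the relative interior of $K$. There is an affine map $a$ with $a(t_0)=x_0$ and $(t,a(t))\in\operatorname{aff}K$ for all $t\in\operatorname{aff}\operatorname{dom}K$. For $(t,x)\in\operatorname{aff}K$ near $(t_0,x_0)$, both $x$ and $a(t)$ lie in $K(t)$, so $f(x,t)=f(a(t),t)$. This polynomial identity extends to all of $\operatorname{aff}K$. □

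In Proposition 3.2 and in Section 4, $L$ denotes a constant for which Lemma 2.1 holds for all $K_i$. The implication (a) ⇒ (c) below is due to (Klatte 2025). Its converse shows that the semicontinuity assumption made there cannot be weakened.

**Proposition 3.2.** *For $\bar t\in D\subset\operatorname{dom}\Psi$, the following are equivalent:*

*(a) $\varphi$ is u.s.c. at $\bar t$ relative to $D$;*

*(b) $I(t)\subset I(\bar t)$ for all $t\in D$ near $\bar t$;*

*(c) $\Psi$ is upper Lipschitz continuous at $\bar t$ relative to $D$.*

*In this case (c) holds with the constant $L$, and $\varphi$ is continuous at $\bar t$ relative to $D$.*

*Proof.* By (3.1) and Lemma 2.1, (b) implies (a), (c) and the last sentence.

For the converses, let $t_\nu\to\bar t$ in $D$ and $i\in I(t_\nu)$ for all $\nu$. We must show that $i\in I(\bar t)$. Since $\Delta_i$ is closed, $\bar t\in\Delta_i$, and hence $\psi_i(\bar t)\ge\varphi(\bar t)$.

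Under (a), we have $\psi_i(\bar t)=\lim\varphi(t_\nu)\le\varphi(\bar t)$. Under (c), take $x\in K_i(\bar t)$. By Lemma 2.1, $x$ is a limit of points of $K_i(t_\nu)\subset\Psi(t_\nu)$. Since $\Psi(\bar t)$ is closed, it contains $x$. In both cases $\psi_i(\bar t)=\varphi(\bar t)$. □

The next proposition provides a tilted quadratic program that tests the sign of an arbitrary quadratic function. The test is exact on the whole parameter space.

**Proposition 3.3.** *(a) For every quadratic function $g$ there are affine maps $a,c$ into some $\mathbb R^d$ such that $\|a(t)_+\|^2$ and $\|c(t)_+\|^2$ are quadratic functions and*

$$g(t)=\|a(t)_+\|^2-\|c(t)_+\|^2 .$$

*(b) For $a,c\in\mathbb R^d$, the function*

$$\theta(u,w;a,c):=\|u\|^2+\|w\|^2+3(e^\mathsf{T}u)(e^\mathsf{T}w)-2a^\mathsf{T}u-2c^\mathsf{T}w \tag{3.2}$$

*has the minimum $-\max\{\|a_+\|^2,\|c_+\|^2\}$ over $u,w\ge0$. Its minimizers are $(a_+,0)$ if $\|a_+\|\ge\|c_+\|$, and $(0,c_+)$ if $\|a_+\|\le\|c_+\|$, and there are no others. In particular, a minimizer with $u=0$ exists if and only if $\|a_+\|\le\|c_+\|$.*

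*Proof.* (a) Diagonalizing the homogenization of $g$ gives $g=\|a'\|^2-\|c'\|^2$ with affine maps $a',c'$ of equal length. Put $a=(a',-a')$ and $c=(c',-c')$.

(b) Let $\mu=\max\{\|a_+\|,\|c_+\|\}$. For $u,w\ge0$ we have $e^\mathsf{T}u\ge\|u\|$ and $a^\mathsf{T}u\le\mu\|u\|$, and likewise for $w$. Therefore

$$\theta(u,w;a,c)\ge(\|u\|+\|w\|-\mu)^2+\|u\|\,\|w\|-\mu^2 .$$

So $\theta>-\mu^2$ unless $u=0$ or $w=0$. On the face $w=0$, the unique minimizer is $u=a_+$, with value $-\|a_+\|^2$. The face $u=0$ is symmetric. All claims follow. □

**Proposition 3.4.** *Every quadratically switched multifunction $S$ is realized on $\operatorname{dom}S$ by a model with $F\equiv\mathbb R^n_+$. It is also realized there by a model with constant $F$ and positive semidefinite $C$.*

*Proof.* Let $S$ be given by (1.3), and choose $a^l,c^l$ for $g_l$ by Proposition 3.3 (a). We use free variables $y\in\mathbb R^k$ and $z\in\mathbb R^m$, and nonnegative vectors $\lambda\in\mathbb R^M$, $s^j$, $r^j$, $u^l$, $w^l$. Consider the objective

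$$\begin{aligned}
&\sum_l\theta\big(u^l,w^l;a^l(t),c^l(t)\big)+\|z-t\|^2+(e^\mathsf{T}\lambda-1)^2\\
&\quad+\sum_j\|U^jy+V^jz-q^j-s^j+r^j\|^2+\sum_j\lambda_j\Big(e^\mathsf{T}s^j+\sum_{l\in H_j}e^\mathsf{T}u^l\Big).
\end{aligned} \tag{3.3}$$

Write $y$ and $z$ as differences of nonnegative vectors, and drop the terms that depend on no variable. This gives a model (1.1) on an orthant. Let $\Pi$ return $y$.

All terms after the first sum are nonnegative. Hence (3.3) is bounded below by the sum of the minima of the functions $\theta$. Equality holds exactly when each $(u^l,w^l)$ minimizes its own $\theta$ and all other terms vanish.

Let $y\in S(t)$, with $(t,y)$ in the $j$-th set of (1.3). Take $z=t$, and let $\lambda$ be the $j$-th unit vector. For every $i$, let $s^i$ and $r^i$ be the positive and negative parts of $U^iy+V^it-q^i$, so that $s^j=0$. Choose minimizers $(u^l,w^l)$, with $u^l=0$ for $l\in H_j$. This is possible because $g_l(t)\le0$ for these $l$. The lower bound is attained, and so $y\in\Pi\,\Psi(t)$.

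Conversely, let $t\in\operatorname{dom}S$. We have just seen that the bound is attained, so every minimizer attains it. Then $z=t$ and $\lambda_j>0$ for some $j$. Consequently $s^j=0$, and $u^l=0$ for $l\in H_j$. This gives $U^jy+V^jt\le q^j$ and, by Proposition 3.3, $g_l(t)\le0$ for $l\in H_j$. Thus $y\in S(t)$.

For the second statement, remove the products $3(e^\mathsf{T}u^l)(e^\mathsf{T}w^l)$ and the last sum from (3.3), and require instead that they vanish. The new objective is convex, and the new feasible set is a fixed union of faces of the orthant. On this set the objective is unchanged, and for $t\in\operatorname{dom}S$ the set contains all minimizers found above. □

We can now state the main theorem.

**Theorem 3.1.** *Let $S:\mathbb R^m\rightrightarrows\mathbb R^k$, and let $D=\operatorname{dom}S$ be a nonempty finite union of polyhedra. The following are equivalent:*

*(a) $S$ is realized on $D$ by a model (1.1) whose optimal value is u.s.c. on $D$;*

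*(b) $S$ is quadratically switched;*

*(c) $S$ is realized on $D$ by a model with $F\equiv\mathbb R^n_+$;*

*(d) $S$ is realized on $D$ by a model with constant $F$ and positive semidefinite $C$.*

*Proof.* By Proposition 3.4, (b) implies (c) and (d). Each of these implies (a), since for constant $F$ the function $\varphi$ is an infimum of continuous functions.

Assume (a). Choose a cell decomposition compatible with $D$ and all $\Delta_i$. For a cell $\sigma\subset D$, let $I_\sigma=\{l\mid\sigma\subset\Delta_l\}$. By (3.1),

$$\varphi(t)=\min_{l\in I_\sigma}\psi_l(t) \tag{3.4}$$

for $t\in\sigma$. By Proposition 3.2, $\varphi$ is continuous on the closed set $D$. So (3.4) holds on $\operatorname{cl}\sigma$ as well.

At any $t\in D$ where (3.4) holds, a point of $K_i(t)$ is optimal exactly when $\psi_i(t)\le\psi_l(t)$ for all $l\in I_\sigma$. Hence the graph of $\Psi$ over $D$ is

$$\bigcup_{\sigma\subset D}\ \bigcup_i\ \{(t,x)\in K_i\mid t\in\operatorname{cl}\sigma,\ \ \psi_i(t)-\psi_l(t)\le0\ \ (l\in I_\sigma)\}. \tag{3.5}$$

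The map $(t,x)\mapsto(t,\Pi x)$ takes polyhedra to polyhedra and leaves the conditions on $t$ unchanged. Thus $\operatorname{gph}S$ has the form (1.3). □

No boundedness is assumed in Theorem 3.1. Under semicontinuity, disjunctive constraints and moving right-hand sides therefore produce nothing that a tilted quadratic form on an orthant does not produce. The next theorem describes what they add when semicontinuity is dropped.

**Theorem 3.2.** *Let $D=\operatorname{dom}S$ be nonempty and semilinear. Then $S$ is realized on $D$ by some model (1.1) if and only if there is a cell decomposition compatible with $D$ such that, on each cell $\sigma\subset D$, the mapping $S$ agrees with a quadratically switched multifunction $S_\sigma$.*

*Proof.* Necessity follows from the preceding proof, since (3.4) holds on $\sigma$ without any continuity assumption.

For sufficiency, let $\sigma$ range over the cells in $D$, and define

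$$S^*(t)=\bigcup_{\sigma:\ t\in\operatorname{cl}\sigma}S_\sigma(t)\times\{\dim\sigma\}.$$

This multifunction is quadratically switched, and its domain contains $D$. By Proposition 3.4, there is a model on an orthant, with objective $f^*$ and optimal set mapping $\Psi^*$, such that $S^*(t)=(\Pi,\delta)\Psi^*(t)$ on $D$. Here $\delta$ is a linear function. Now minimize $f^*(x,t)+\delta(x)$ over the polyhedral multifunction

$$F(t)=\{x\ge0\mid\delta(x)=\dim\sigma\text{ for some }\sigma\text{ with }t\in\operatorname{cl}\sigma\}.$$

Let $t$ lie in the cell $\tau\subset D$. Every other cell whose closure contains $t$ has larger dimension, so $\delta\ge\dim\tau$ on $F(t)$. Since $S_\tau(t)\ne\emptyset$, some point of $\Psi^*(t)$ has $\delta=\dim\tau$. The new optimal set is therefore $\{x\in\Psi^*(t)\mid\delta(x)=\dim\tau\}$. Its image under $\Pi$ is $S_\tau(t)=S(t)$. □

In the example of the introduction, the loss of polyhedrality comes together with a jump of the solution. This is always so.

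**Corollary 3.1.** *If $\Psi$ is lower semicontinuous on a polyhedron $D\subset\operatorname{dom}\Psi$, then its restriction to $D$ is polyhedral and Lipschitz continuous. Moreover, $D$ is a finite union of polyhedra on each of which $\varphi$ is quadratic.*

*Proof.* Lower semicontinuity of $\Psi$ makes $\varphi$ continuous on $D$. By (3.5), the graph of $\Psi$ over $D$ is closed.

Choose a cell decomposition of $\mathbb R^m\times\mathbb R^n$ compatible with all $K_i$. By (3.1), if a fiber $\gamma(t)$ of a cell $\gamma$ meets $\Psi(t)$, then $(\operatorname{cl}\gamma)(t)\subset\Psi(t)$. Next choose a cell decomposition of $\mathbb R^m$ compatible with $D$ and all sets $\operatorname{dom}\gamma$. For a cell $\sigma\subset D\cap\operatorname{dom}\gamma$, put

$$\Omega=\{t\in\sigma\mid(\operatorname{cl}\gamma)(t)\subset\Psi(t)\}.$$

By Lemma 2.1 and the closedness of the graph, $\Omega$ is closed in $\sigma$.

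It is also open in $\sigma$. Indeed, let $t\in\Omega$, $x\in\gamma(t)$ and $t_\nu\to t$ in $\sigma$, and choose $x_\nu\in\Psi(t_\nu)$ converging to $x$. For large $\nu$, the cell containing $(t_\nu,x_\nu)$ has $(t,x)$, and hence all of $\gamma$, in its closure. So $t_\nu\in\Omega$.

Thus $\Omega$ is empty or equals $\sigma$. The graph of $\Psi$ over $D$ is therefore a finite union of sets $\operatorname{cl}\gamma\cap(\sigma\times\mathbb R^n)$. Being closed, it is the union of their closures, which are polyhedra. The claim on $\varphi$ follows from (∗). Finally, on a convex set, a closed-valued lower semicontinuous multifunction that is upper Lipschitz with a uniform constant is Lipschitz (Robinson 2007). □

The decomposition can also be iterated, although the intermediate feasible set mappings are then no longer polyhedral.

**Corollary 3.2.** *Let $f_1,\dots,f_r$ have the form of $f$ in (1.1). Put $\Psi^0=F$ and $\Psi^l(t)=\operatorname{argmin}\{f_l(x,t)\mid x\in\Psi^{l-1}(t)\}$, and let $D\subset\operatorname{dom}\Psi^r$. Then $\Psi^r$ is upper Lipschitz continuous on $D$ with a uniform constant if and only if its graph over $D$ is closed in $D\times\mathbb R^n$. This holds if the optimal values of all $r$ levels are u.s.c. on $D$.*

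*Proof.* We claim that for each $l$ there is a finite family of polyhedra such that every $\Psi^l(t)$ is a union of some of their fibers at $t$. This is clear for $l=0$. For the induction step, apply Proposition 3.1 to $f_l$ and each polyhedron $G$ of the previous family. A point of $\Psi^l(t)$ minimizes $f_l(\cdot,t)$ on some $G(t)\subset\Psi^{l-1}(t)$. It therefore lies in a fiber $K(t)\subset G(t)$ on which $f_l(\cdot,t)$ is constant, and this fiber is contained in $\Psi^l(t)$.

Suppose that the graph is closed. By Lemma 2.1, for each $K$ in the last family the set $\{t\in D\mid\emptyset\ne K(t)\subset\Psi^r(t)\}$ is closed in $D$. Hence every $K$ that contributes near $\bar t$ also contributes at $\bar t$, and Lemma 2.1 gives the estimate. The converse holds because the values are closed. The last claim follows level by level, by passing to the limit in feasibility and in the optimal value. □

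## 4 Differential stability and limit laws

Upper Lipschitz continuity bounds the distance of perturbed solutions from $\Psi(\bar t)$. It does not say which solutions are approached, or from which directions. We answer both questions under the following hypothesis.

**Assumption (A2).** $D\subset\operatorname{dom}\Psi$ is a polyhedron, $\bar t\in D$, and $\varphi$ is u.s.c. at $\bar t$ relative to $D$.

The semicontinuity is automatic if $F$ is constant or has a convex graph. Let $T=\mathbb R_+(D-\bar t)$ and $E=\operatorname{span}T$. For $h\in T$, put

$$\Lambda(h)=\{(x,d)\mid x\in\Psi(\bar t),\ \ x+sd\in F(\bar t+sh)\text{ for all small }s>0\}.$$

The last condition means that, for some $j$ with $x\in F_j(\bar t)$, the inequality $A^jd+B^jh\le0$ holds in all rows active at $(\bar t,x)$. For $(x,d)\in\Lambda(h)$ we have the exact expansion $f(x+sd,\bar t+sh)=\varphi(\bar t)+s\alpha+s^2\beta$, where

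$$\alpha=(2Cx+R\bar t+p)^\mathsf{T}d+(Rh)^\mathsf{T}x,\qquad \beta=d^\mathsf{T}Cd+(Rh)^\mathsf{T}d. \tag{4.1}$$

Let $\Sigma(h)$ be the set of pairs in $\Lambda(h)$ that minimize $\alpha$ and, among those, minimize $\beta$. Define

$$\Psi'(x;h)=\{d\mid(x,d)\in\Sigma(h)\},\qquad \Psi_0(h)=\{x\mid\Psi'(x;h)\ne\emptyset\}. \tag{4.2}$$

**Theorem 4.1.** *Assume (A1) and (A2).*

*(a) For every $h\in T$, the set $\Sigma(h)$ is nonempty. With the lexicographically minimal pair $(\alpha,\beta)$, one has $\varphi(\bar t+sh)=\varphi(\bar t)+s\alpha+s^2\beta$ for all small $s>0$. The mapping $\Psi_0$ takes only finitely many values.*

*(b) There is a nonzero polynomial $\omega$ on $E$ with the following property. Let $h\in T$ with $\omega(h)\ne0$, let $h_\nu\to h$ and $0<s_\nu\to0$, and suppose that $t_\nu=\bar t+s_\nu h_\nu\in D$. Then, for large $\nu$,*

$$\Psi_0(h_\nu)=\Psi_0(h),\qquad \operatorname{haus}(\Psi(t_\nu),\Psi_0(h))\le L\|t_\nu-\bar t\|. \tag{4.3}$$

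*Moreover, for every $x\in\Psi(\bar t)$,*

$$s_\nu^{-1}(\Psi(t_\nu)-x)\to\Psi'(x;h) \tag{4.4}$$

*in the sense of set convergence. The limit is empty if $x\notin\Psi_0(h)$.*

*Proof.* Let $\mathcal P$ consist of all differences $\psi_i-\psi_l$ and of the affine functions in fixed inequality descriptions of $D$ and the $\Delta_i$. The signs of these functions at $t$ determine whether $t\in D$. If so, they determine $I(t)$, by (3.1).

(a) For $h\in T$, the signs at $\bar t+sh$ are constant for small $s>0$. Thus $I(\bar t+sh)$ equals a fixed nonempty set $J(h)$, and $J(h)\subset I(\bar t)$ by Proposition 3.2.

For $x\in K_i(\bar t)$, let $T_{i,x}$ be the tangent cone of $K_i$ at $(\bar t,x)$. If $i\in J(h)$, the fiber $T_{i,x}(h)$ is nonempty, since it contains $(y-x)/s$ for any $y\in K_i(\bar t+sh)$. We claim that

$$\Sigma(h)=\bigcup_{i\in J(h)}\{(x,d)\mid x\in K_i(\bar t),\ d\in T_{i,x}(h)\}. \tag{4.5}$$

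Every $(x,d)\in\Lambda(h)$ satisfies $\varphi(\bar t)+s\alpha+s^2\beta\ge\varphi(\bar t+sh)$ for small $s>0$. The pairs on the right of (4.5) belong to $\Lambda(h)$ and give equality. The lexicographic order of $(\alpha,\beta)$ is the order of $s\alpha+s^2\beta$ for small $s>0$. Hence $\Sigma(h)$ consists exactly of the pairs in $\Lambda(h)$ with $x+sd\in\Psi(\bar t+sh)$ for all small $s>0$.

For such a pair, one index $i\in J(h)$ satisfies $x+sd\in K_i(\bar t+sh)$ along a sequence $s\to0$. So $x\in K_i(\bar t)$ and $d\in T_{i,x}(h)$. This proves (4.5) and the expansion of $\varphi$. It also gives

$$\Psi_0(h)=\bigcup_{i\in J(h)}K_i(\bar t), \tag{4.6}$$

which takes finitely many values.

(b) For each $g\in\mathcal P$ that does not vanish identically on $\bar t+E$, let $g^\circ$ be the nonzero homogeneous part of lowest degree of the polynomial $h\mapsto g(\bar t+h)$ on $E$. Let $\omega$ be the product of all $g^\circ$.

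Suppose that $\omega(h)\ne0$. For $h'\in E$ near $h$ we have, uniformly,

$$g(\bar t+sh')=s^{\deg g^\circ}\big(g^\circ(h')+O(s)\big).$$

So all signs are constant for small $s>0$ and $h'\in E$ near $h$. It follows that $I(t_\nu)=J(h_\nu)=J(h)$ for large $\nu$. Now (4.3) follows from (3.1), (4.6) and Lemma 2.1.

To prove (4.4), fix $i\in J(h)$ and consider the sets $s_\nu^{-1}(K_i(t_\nu)-x)$. If $x\notin K_i(\bar t)$, they leave every bounded set. If $x\in K_i(\bar t)$, then $K_i$ coincides with $(\bar t,x)+T_{i,x}$ near $(\bar t,x)$. On each fixed ball, the sets then agree with $T_{i,x}(h_\nu)$ for large $\nu$. These fibers are nonempty, and they converge to $T_{i,x}(h)$ by Lemma 2.1. Taking the union over $i\in J(h)$ and using (4.5) gives (4.4). □

The exceptional directions form a null set, so they do not affect a limit law with a density. We write $\Rightarrow$ for convergence in distribution.

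**Theorem 4.2.** *Assume (A1) and (A2). Let $t_\nu$ be random vectors in $D$, let $r_\nu\to\infty$, and suppose that $h_\nu:=r_\nu(t_\nu-\bar t)\Rightarrow\xi$, where $\xi$ has a density with respect to Lebesgue measure on $E$. Then*

$$\mathbb P\big\{\operatorname{haus}(\Psi(t_\nu),\Psi_0(h_\nu))\le L\|t_\nu-\bar t\|\big\}\to1 .$$

*Furthermore, for any $x^1,\dots,x^q\in\Psi(\bar t)$, the convergences*

$$\Psi(t_\nu)\Rightarrow\Psi_0(\xi),\qquad r_\nu\big(\Psi(t_\nu)-x^l\big)\Rightarrow\Psi'(x^l;\xi)\quad(l=1,\dots,q)$$

*hold jointly. The first refers to the Hausdorff distance, and the others to set convergence.*

*Proof.* All sets in the statement are Borel functions of $h_\nu$ or $\xi$. Indeed, by Lemma 2.1 they vary continuously on each of the finitely many semialgebraic sets where $I$ or $J$ is constant.

Since $T$ is closed and $\omega\ne0$, we have $\xi\in T$ and $\omega(\xi)\ne0$ almost surely. Along every deterministic sequence in $r_\nu(D-\bar t)$ that converges to such a point, Theorem 4.1 (b) gives convergence of all the sets. It also shows that the indicator of the displayed event tends to one. The same holds along subsequences. The extended continuous mapping theorem (van der Vaart 1998, Thm. 18.11) turns this into joint convergence in distribution. □

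**Remark 4.1.** Let $t_\nu$ be the mean of $\nu$ independent copies of a $D$-valued random vector with mean $\bar t$ and finite covariance matrix $V$. The samples lie almost surely in $\bar t+\operatorname{range}V$. After intersecting $D$ with this affine space, we have $E=\operatorname{range}V$. Theorem 4.2 then applies with $r_\nu=\sqrt\nu$ and $\xi\sim N(0,V)$. So the covariance matrix may be singular.

Let two finite metric spaces have distance matrices $(d_{ik})$ and $(d'_{jl})$, and let $\mu,\eta$ be probability vectors on them. For an exponent $\kappa\ge1$, the *Gromov–Wasserstein plans* (Mémoli 2011) are the solutions of

$$\sum_{i,j,k,l}|d_{ik}-d'_{jl}|^\kappa\,x_{ij}x_{kl}\to\min\quad\text{subject to}\quad x\ge0,\quad\sum_jx_{ij}=\mu_i,\quad\sum_ix_{ij}=\eta_j. \tag{4.7}$$

**Corollary 4.1.** *Let $\bar t=(\mu,\eta)$ be arbitrary in (4.7), and let $t_\nu$ consist of the empirical measures of two independent samples of size $\nu$. Then the sets of optimal plans satisfy the conclusions of Theorem 4.2 with $r_\nu=\sqrt\nu$. The vector $\xi$ consists of two independent centered normal vectors with covariances $\operatorname{diag}\mu-\mu\mu^\mathsf{T}$ and $\operatorname{diag}\eta-\eta\eta^\mathsf{T}$.*

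*Proof.* The feasible set mapping has a convex polyhedral graph and nonempty compact values on the product $D$ of the two simplices. Lemma 2.2 gives (A2), and Remark 4.1 applies. □

The second criterion $\beta$ in (4.1) cannot be omitted, even in a very small instance of (4.7).

**Example 4.1.** Take the subsets $\{0,1\}$ and $\{-1,0,1\}$ of the real line, with $\kappa=2$. Let $\bar t$ consist of the uniform measures, and let $u$ be the first row of a plan. Expanding the square shows that (4.7) amounts to maximizing

$$\sum_{j\in\{1,3\}}\big(u_j\mu_2+(\eta_j-u_j)\mu_1-2u_j(\eta_j-u_j)\big)$$

subject to $0\le u\le\eta$ and $e^\mathsf{T}u=\mu_1$. At $\bar t$, the solutions are $(u_1,u_3)=(\frac13,0)$ and $(0,\frac13)$.

The function is strictly convex in $(u_1,u_3)$. For nearby marginals, each solution is therefore one of the two nearby vertices $(\eta_1,0)$ and $(0,\eta_3)$. The value at the first exceeds the value at the second by

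$$(\eta_1-\eta_3)(\mu_2-\mu_1).$$

Thus the two plans tie to first order in *every* direction. In the limit, the sign of a product of two independent centered normal variables decides between them. Given the selected plan, the fluctuation is a linear image of $\xi$ conditioned on that sign. □

## 5 Universality

Systems of quadratic inequalities can describe any semialgebraic shape. By Theorem 3.1, the same is true of the regions on which a given solution is optimal.

**Corollary 5.1.** *Let $Z\subset\mathbb R^d$ be closed and semialgebraic. There are a set $Z'\subset\mathbb R^m$, mapped homeomorphically onto $Z$ by a coordinate projection, a model with $F\equiv\mathbb R^n_+$ and a linear function $\Pi$ such that $\Pi\,\Psi(t)=\{0,1\}$ for $t\in Z'$ and $\Pi\,\Psi(t)=\{0\}$ otherwise.*

*Proof.* Describe $Z$ as in Lemma 2.3. Introduce a coordinate for each monomial of degree at least two, up to the largest degree that occurs. Define each of them by one quadratic equation, as the product of a variable and a monomial of lower degree. The original inequalities become affine. The lifted set $Z'$ is the graph of a polynomial map over $Z$, and it is a finite union of sets given by non-strict quadratic inequalities. Apply Theorem 3.1. □

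Next we determine how hard it is to verify the equivalent conditions of Proposition 3.2.

**Theorem 5.1.** *Given rational data in (1.1) and (A1), with $C$ positive semidefinite, it is $\forall\mathbb R$-complete to decide whether $\Psi$ is upper Lipschitz continuous on $\operatorname{dom}\Psi$. Hardness holds already for $C=0$ and finite sets $F(t)$.*

*Proof.* By Proposition 3.2, the question is whether $\varphi$ is u.s.c. on $\operatorname{dom}\Psi$.

*Hardness.* Write the left-hand sides of (2.1) as $a^\mathsf{T}M_lb$ with integer matrices $M_l$. Take $t=(a,b,\tau)$ with $\tau\in\mathbb R$, and $f(x,t)=a^\mathsf{T}x$. Let $F(t)$ consist of all points $M_lb$ and, if $\tau\le0$, also of the origin. With $\mu(a,b)=\min_la^\mathsf{T}M_lb$, we have

$$\varphi(t)=\mu(a,b)\ \text{ for }\tau>0,\qquad \varphi(t)=\min\{\mu(a,b),0\}\ \text{ for }\tau\le0 .$$

If (2.1) has no solution, then $\varphi=\mu$ is continuous. If $(a,b)$ solves (2.1), then $\varphi$ is not u.s.c. at $(a,b,0)$. Now apply Lemma 2.5.

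*Membership.* Let $\Psi_j$ and $\varphi_j$ belong to the convex program with feasible set $F_j(t)$. By Lemma 2.2, $t\in\operatorname{dom}\Psi$ exactly when at least one of these programs is solvable and all others are solvable or infeasible. We claim that $\varphi$ fails to be u.s.c. if and only if there are $\bar t\in\operatorname{dom}\Psi$, a point $t'$ and a nonempty set $J\subset\{1,\dots,N\}$ such that:

(i) $\bar t,t'\in\operatorname{dom}\Psi_j$ for $j\in J$;

(ii) for each $j\notin J$ there is $y^j\ge0$ with $(y^j)^\mathsf{T}A^j=0$, $(y^j)^\mathsf{T}(b^j-B^jt')<0$ and $(y^j)^\mathsf{T}(b^j-B^j\bar t)\le0$;

(iii) some $x\in F(\bar t)$ satisfies $f(x,\bar t)<\varphi_j(\bar t)$ for all $j\in J$.

Suppose that these conditions hold, and let $t=\bar t+s(t'-\bar t)$ with $0<s\le1$. The programs in $J$ are solvable at $t$ by Lemma 2.2, and the others are infeasible by (ii). So $t\in\operatorname{dom}\Psi$. As $s\to0$, the value $\varphi(t)$ tends to $\min_{j\in J}\varphi_j(\bar t)>\varphi(\bar t)$.

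Conversely, let $t_\nu\to\bar t$ in $\operatorname{dom}\Psi$ with $\varphi(t_\nu)\ge\varphi(\bar t)+\varepsilon$, where $\varepsilon>0$. Along a subsequence, the set $J$ of feasible programs is constant. The Farkas certificates $y^j$ for the other programs can also be taken constant, since they may be chosen among finitely many generators of a cone. Let $t'$ be a member of this subsequence. Passing to the limit and using Lemma 2.2 gives (i)–(iii).

Solvability and the value of a convex quadratic program are certified by a KKT pair, and infeasibility by a Farkas vector. The choice of $J$ amounts to one disjunction for each $j$. Hence the existence of $\bar t\in\operatorname{dom}\Psi$, $t'$ and $J$ with (i)–(iii) is an existential sentence of polynomial size. □

In Corollary 3.2, the later levels only choose among the solutions of the earlier ones. We finally let an outer player *perturb* a nonconvex quadratic program. To prescribe the optimal value exactly, we need a quadratic description of an arbitrary compact semialgebraic set that has a linear error bound.

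**Proposition 5.1.** *Every nonempty compact semialgebraic set $Z\subset\mathbb R^d$ is the image, under the projection to the first $d$ coordinates, of a compact set $W=\{x\mid g_l(x)\le0\text{ for all }l\}$ with finitely many quadratic functions $g_l$. They can be chosen so that for each box $X\supset W$ there is $\kappa>0$ with*

$$\operatorname{dist}(x,W)\le\kappa\sum_lg_l(x)_+\quad\text{for all }x\in X. \tag{5.1}$$

*Proof.* Apply Lemma 2.3, and replace each inequality by an equation with a squared slack variable. This shows that $Z$ is a finite union of projections of compact real algebraic sets. Apply Lemma 2.4 to their irreducible components, and repeat with the omitted subsets of smaller dimension. Then $Z$ is a finite union of rational images of solution sets of clean systems.

For each of these systems, add the coordinates of the image as new first variables, defined by equations with cleared denominators. The system stays clean, because the denominators do not vanish. By adding variables that are set to zero, we obtain clean systems $h^1=0,\dots,h^r=0$ in a common space, whose projected solution sets have union $Z$.

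With a new scalar variable $\iota$, combine them into

$$\prod_{i=1}^r(\iota-i)=0,\qquad h^i(x)\prod_{j\ne i}(\iota-j)=0\quad(i=1,\dots,r).$$

At a solution with $\iota=i$, the linearized system says $\dot\iota=0$ and $Dh^i(x)\dot x=0$. So the combined system is clean.

Now introduce coordinates for the monomials, as in Corollary 5.1. The new solution set $W$ is the graph of a polynomial map over the old one. The linearized monomial equations force the new coordinates to follow the derivative of this map, and the remaining linearized equations then reduce to the old ones. We obtain a clean system $h=0$ of degree at most two. Let the $g_l$ be the components of $h$ and $-h$.

Suppose that (5.1) fails. Then there are $x_\nu\in X\setminus W$ with $\|h(x_\nu)\|/\operatorname{dist}(x_\nu,W)\to0$. Let $w_\nu$ be nearest points of $W$. Along a subsequence, $x_\nu$ and $w_\nu$ converge to some $w\in W$, and $(x_\nu-w_\nu)/\|x_\nu-w_\nu\|$ converges to a unit normal of $W$ at $w$. By Taylor's formula, this normal lies in the kernel of $Dh(w)$. That kernel is the tangent space, a contradiction. □

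**Theorem 5.2.** *Let $D\subset\mathbb R^m$ be nonempty, compact and semialgebraic, and let $v:D\to\mathbb R$ and $S:D\rightrightarrows\mathbb R^k$. The following are equivalent:*

*(a) $v$ is semialgebraic and Lipschitz continuous, and $S$ has nonempty values and a compact semialgebraic graph;*

*(b) there are boxes $X$ and $Y$, a quadratic function $Q$, a matrix $R$ and a linear map $\Pi$ such that the function*

$$\Phi(x,t):=\max_{y\in Y}\{Q(x,y)+(Rt)^\mathsf{T}y\}$$

*satisfies $v(t)=\min_{x\in X}\Phi(x,t)$ and $S(t)=\Pi\operatorname{argmin}_{x\in X}\Phi(x,t)$ for all $t\in D$.*

*Proof.* Assume (b). The function $\Phi$ is continuous, and it is Lipschitz in $t$ with the constant $\max_{y\in Y}\|R^\mathsf{T}y\|$. Hence $v$ is Lipschitz, and the argmin mapping has nonempty values and a compact graph over $D$. Both are semialgebraic by the Tarski–Seidenberg theorem.

Assume (a). Apply Proposition 5.1 to

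$$Z=\{(s,z,\zeta)\mid s\in D,\ z\in S(s),\ \zeta=v(s)\}.$$

Fix a box $X\supset W$, write $x=(s,z,\zeta,\dots)$, and put $\Pi x=z$. Let $\ell$ be strictly larger than a Lipschitz constant of $v$ for the norm $\|\cdot\|_1$. Define

$$\Phi(x,t)=\zeta+\ell\,\|t-s\|_1+\rho\sum_lg_l(x)_+ . \tag{5.2}$$

The first two terms are Lipschitz in $x$ with a constant $\ell'$ independent of $t$. Choose $\rho>\kappa\ell'$. By (5.1), moving from a point of $X\setminus W$ to a nearest point of $W$ strictly decreases $\Phi(\cdot,t)$. So all minimizers lie in $W$.

For $x\in W$ and $t\in D$, we have $\Phi(x,t)=v(s)+\ell\|t-s\|_1\ge v(t)$, with equality exactly when $s=t$. Since $S(t)\ne\emptyset$, the minimum is $v(t)$, and the minimizers project onto $S(t)$.

It remains to write (5.2) as a maximum of the required form. We have

$$\ell\|t-s\|_1=\max_{y^0\in[-\ell,\ell]^m}(t-s)^\mathsf{T}y^0 .$$

With $a^l,c^l$ from Proposition 3.3, we also have

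$$g_l(x)_+=\max_{u^l,w^l\ge0}\big\{-\theta\big(u^l,w^l;a^l(x),c^l(x)\big)-\|c^l(x)_+\|^2\big\}.$$

The expression in braces is quadratic in $(x,u^l,w^l)$. For $x\in X$, its maximizers stay in a fixed box in the orthant. Let $Y$ be the product of $[-\ell,\ell]^m$ and these boxes. The parameter enters only through $t^\mathsf{T}y^0$, as required. □

For example, $v\equiv0$ and $S(t)=\{t^{1/q}\}$ on $[0,1]$ occur for every positive integer $q$. So the analogue of Klatte's theorem for quadratic minimax problems fails with every fixed Hölder exponent, even when the optimal value is constant.

If the two levels have separate objectives, the continuity of the value is lost as well.

**Corollary 5.2.** *Let $D$ be as in Theorem 5.2. A function $v:D\to\mathbb R$ has the form*

$$v(t)=\min\{Q_1(x,y)\mid x\in X,\ y\in\operatorname{argmin}_{y'\in Y}Q_2(t,x,y')\}$$

*with boxes $X,Y$ and quadratic functions $Q_1,Q_2$ if and only if it is bounded, lower semicontinuous and semialgebraic.*

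*Proof.* The feasible triples $(t,x,y)$ with $t\in D$ form a compact semialgebraic set that projects onto $D$. This proves necessity.

For sufficiency, apply Proposition 5.1 to $\{(t,\zeta)\mid t\in D,\ v(t)\le\zeta\le\sup_Dv\}$. Write the points of $W$ as $(t,x)$, where $\zeta$ is the first coordinate of $x$, and let the box $X$ contain all these $x$. Choose $a^l,c^l$ for $g_l(t,x)$ by Proposition 3.3, and append the constant component $1$ to both. Put

$$Q_2=\sum_l\theta\big(u^l,w^l;a^l(t,x),c^l(t,x)\big),\qquad Q_1=\zeta+\rho\sum_le^\mathsf{T}u^l,$$

and let $Y$ be a box in the orthant that contains all minimizers of $Q_2$ for $(t,x)\in D\times X$.

If $(t,x)\in W$, some lower level solution has $u^l=0$ for all $l$, so the best value of $Q_1$ is $\zeta$. Otherwise $g_l(t,x)>0$ for some $l$, and every lower level solution has $e^\mathsf{T}u^l\ge1$. For $\rho>\sup_Dv-\min_X\zeta$, the optimal value is therefore $v(t)$. □
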